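\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Which Charging Profiles Make the Symmetric Charging Game Efficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the charging game of Beaude, Lasaulce and Hennebel, each electric vehicle (EV) chooses when to start a rectangular charging profile. For a continuum of identical EV and a constant exogenous load, the equilibrium does not depend on the grid cost and is socially optimal. This paper keeps that setting and determines which other profiles behave in the same way. For any fixed profile and every sufficiently long horizon $T$, three properties are shown to be equivalent: the equilibrium is optimal for Joule losses; it is independent of the cost; the profile is an on/off pattern which tiles an interval and whose pitch, an explicit integer, divides $T$. Consequently, only the rectangle is efficient on all long horizons. The size of the loss obeys a dichotomy. At fixed mean load, and for a class of costs containing all powers greater than one, the ratio of equilibrium cost to optimal cost is $1+O(T^{-4})$ for tiling profiles, and $1+\gamma/T+o(1/T)$ with $\gamma>0$ for every other profile. A counterpart of the classification is proved for finite fleets.

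\emph{Keywords: Charging games, charging profile, Nash equilibrium, price of anarchy, tilings of the integers.}
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

When several electric vehicles (EV) share a transformer and each owner decides when to start charging, the resulting load need not be the one the grid would choose. Beaude, Lasaulce and Hennebel \cite{BLH} identified a case in which nothing is lost. Their EV draw a constant power during a fixed number of consecutive time-slots. For a continuum of identical EV and suitable exogenous loads, constant ones in particular, they show that one equilibrium serves all increasing grid costs. Applying this to a convex cost and to its derivative, they deduce that the equilibrium is optimal.

They attribute this to the contiguity of the charging period. A battery, however, usually draws less power at the end of its charge, and a charger may insert pauses. It is then natural to ask \emph{which shapes of the charging profile keep the equilibrium optimal}. We answer this question for identical EV, a constant exogenous load and long horizons.

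The answer is arithmetic. Call a profile \emph{tiling} if it has a single nonzero power level and its active slots form a mixed-radix pattern, such as $\{0,1,2\}$, $\{0,2,4\}$ or $\{0,1,4,5\}$. Its \emph{pitch} is the largest step of the pattern, here $1$, $2$ and $4$. The results are as follows.
\begin{itemize}
\item Once the horizon $T$ exceeds a threshold depending only on the profile, the nonatomic equilibrium is optimal for Joule losses if and only if the profile is tiling and its pitch divides $T$. It is then independent of the cost (Theorem~\ref{ThmClass}). Only rectangles have pitch one.
\item For Joule losses and a wider class of costs, at fixed mean load, the relative loss is $O(T^{-4})$ for tiling profiles and is equivalent to $\gamma/T$, with $\gamma>0$, for all others (Theorem~\ref{ThmRate}). The exponent $4$ cannot be improved.
\item On long horizons, the condition of Theorem~\ref{ThmClass} also decides whether large finite fleets have an optimal pure equilibrium, for Joule losses without exogenous load (Propositions~\ref{PropAtomic} and~\ref{PropAtomicConv}).
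\end{itemize}

Other work on the efficiency of charging varies different ingredients of the model. The sequel \cite{BLHM} of \cite{BLH} states an optimality result under other conditions on the exogenous load, again for rectangular profiles. When the charging power can be modulated freely, valley filling is optimal for all convex costs \cite{GTL}. For large fleets with convex charging constraints, conditions on the price function which ensure efficiency are given in \cite{DMP,PPL}. Loads which minimize all convex costs at once are called least majorized \cite{FM}, and their existence for all shifts and weightings of the coordinates is characterized through submodularity in \cite{SU}. That characterization does not decide our question, where only the constant exogenous load is involved. We know of no earlier necessary condition on the shape of the profile.

Mathematically, the closest results concern factorizations of uniform measures. Krasner and Ranulac \cite{KR} proved that both factors of the uniform law on a finite interval of integers are uniform on their supports, and de Bruijn \cite{dB} described the direct sum decompositions of the nonnegative integers. On a half-line the conclusion of \cite{KR} fails, even when one factor is finitely supported (see \cite[Sec.~1]{Gh}). We show that efficiency forces a flat load at \emph{both} ends of the time window, and that this is enough for the argument of \cite{KR} to apply. The divisibility condition is more delicate, since its violation may be visible only at order $T^{-3}$ in the individual costs.

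Sec.~\ref{sec:model} presents the model. Secs.~\ref{sec:atomic} and~\ref{sec:nonatomic} treat the atomic and nonatomic games, and Sec.~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

\emph{Notations:} $\NN=\{0,1,\dots\}$, $[n]=\{0,\dots,n-1\}$ and $d[n]=\{0,d,\dots,(n-1)d\}$. A sum of sets is written $X\oplus Y$ when all the sums $x+y$ are distinct. The indicator of $X$ is $\one_X$, the all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. Sequences are extended by zero in convolutions. The letter $K$ and the symbol $O(\cdot)$ involve constants which may depend on the profile and on the cost, but not on $T$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System model}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Loads and costs}

A \emph{charging profile} of duration $C\geq2$ is a nonnegative vector $h=(h_0,\dots,h_{C-1})$ with $h_0h_{C-1}>0$ and $\sum_jh_j=1$. Its reversal is $\check h_j=h_{C-1-j}$. The time-slots are the elements of $[T]$. All EV have the same profile, and each one chooses a start in\footnote{As in \cite{BLHM}, charging is allowed in the last slot.}
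\begin{equation}
\cS=\{0,1,\dots,T-C\}.
\end{equation}
If $x_s$ is the amount of EV starting at $s$, the EV load is
\begin{equation}
L_t=(h*x)_t=\sum_{s\in\cS}h_{t-s}x_s .
\end{equation}
A start $s$ is \emph{used} if $x_s>0$. The exogenous load $L^{\rm exo}\geq0$ is constant throughout the paper. The grid cost of a slot with EV load $v$ is $f(v)=f^{\rm Grid}(L^{\rm exo}+Pv)$, where $P>0$ fixes the unit of power. Energy drawn in slot $t$ is billed at the rate $f(L_t)$. The cost of the start $s$ and the total grid cost are therefore
\begin{equation}
\label{Costs}
\sum_{j}h_jf(L_{s+j})\quad\text{and}\quad \TC(L)=\sum_{t\in[T]}f(L_t).
\end{equation}
For the rectangle $h_j=1/C$ these are the costs of \cite{BLH}, up to an increasing transformation of the individual cost, which does not affect equilibria. Up to a factor, \emph{Joule losses} correspond to $f(v)=(\ell+v)^2$ with $\ell=L^{\rm exo}/P\geq0$.

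The first two assumptions below follow \cite{BLH}. The third is needed only for Theorem~\ref{ThmRate}.

\medskip
\begin{assump}
\label{H1}
On $[0,\infty)$, $f$ is nonnegative, continuous and strictly increasing.
\end{assump}
\medskip
\begin{assump}
\label{H2}
On $[0,\infty)$, $f$ is strictly convex and of class $\mathcal C^1$.
\end{assump}
\medskip
\begin{assump}
\label{H3}
On $(0,\infty)$, $f$ is of class $\mathcal C^3$, $f''>0$, and $f''/f'$ is strictly monotone.
\end{assump}
\medskip

All three hold for $f(v)=(\ell+v)^k$ with $\ell\geq0$ and real $k>1$.

\subsection{Tiling profiles}
\label{sec:tiling}

The profile $h$ is \emph{tiling} if $h=\one_A/|A|$ with
\begin{equation}
\label{DefA}
A=d_1[n_1]+d_2[n_2]+\dots+d_m[n_m],
\end{equation}
where $d_i\geq1$ and $n_i\geq2$ are integers and $n_id_i$ is a proper divisor of $d_{i+1}$. The parameters are determined by $A$: $d_1$ is its least positive element, $n_1d_1$ is the least positive multiple of $d_1$ outside $A$, and so on. The \emph{pitch} is $d=d_m$. It equals one exactly for rectangles.

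The following notation is used whenever $h$ is tiling. Put $N_0=1$, $N_i=n_id_i$, $n=n_m$, $N=N_m=nd$, $e=N_{m-1}$, and
\begin{equation}
B=\sum_{i=1}^{m}N_{i-1}[d_i/N_{i-1}].
\end{equation}
Let $A'$ and $B'$ be the sums defining $A$ and $B$ without their last terms, an empty sum being $\{0\}$. Uniqueness of mixed-radix expansions gives
\begin{equation}
\label{Tilings}
\begin{aligned}
A\oplus B&=[N], & A'\oplus B&=[d],\\
A\oplus B'&=[e]+d[n], & B&=B'\oplus e[d/e].
\end{aligned}
\end{equation}
The sets $A$ and $B$ are symmetric about their midpoints, and $\max B=N-C$. Hence $t+B\subset\cS$ for $0\leq t\leq T-N$. In words, a team of $|B|$ vehicles can imitate one rectangle of length $N$.

For $T\geq N$, write $T=qN+r$ with $r\in[N]$. Let $q_t$ be the number of slots congruent to $t$ modulo $N$. It is $q+1$ if $t\bmod N<r$, and $q$ otherwise. Define the probability vector
\begin{equation}
\label{Defw}
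w=\sum_{k=0}^{q-1}\frac{(q-k)\one_{\{kN\}}+(k+1)\one_{\{r+kN\}}}{q(q+1)} .
\end{equation}
This is the equilibrium of \cite{BLH} for the rectangle of length $N$, in closed form. It satisfies
\begin{equation}
\label{Window}
\sum_{t-N<\tau\leq t}w_\tau=\frac1{q_t},\qquad t\in[T].
\end{equation}
Indeed, for $t=kN+i$ with $i\in[N]$, the numerators add up to $(q-k)+k$ if $i<r$, and to $(q-k)+(k+1)$ otherwise.

Finally, suppose that $d$ divides $T$, hence $r$. Each translate of $d[n]$ then contains exactly $r/d$ integers with $q_t=q+1$. Since $A=A'\oplus d[n]$,
\begin{equation}
\label{Balance}
\#\{t\in s+A: q_t=q+1\}\ \text{ does not depend on } s.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The atomic charging game}
\label{sec:atomic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the atomic game there are $I$ vehicles, and $x_s$ is the number of those which start at $s$. A schedule is a pure Nash equilibrium if no EV can lower its cost (\ref{Costs}) by changing its start, the effect of this change on the load being included. Tiling profiles behave well for every fleet size.

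\medskip
\begin{prop}\textit{(One schedule for all costs)}
\label{PropAtomic}
Let $h$ be tiling, let $T\geq N$ be a multiple of its pitch, and let $I\geq1$. There is a schedule which is a pure Nash equilibrium for every $f$ satisfying Ass.~\ref{H1}, and which minimizes $\TC$ for every convex $f$.
\end{prop}
\medskip

\begin{IEEEproof}
Let $V_t=|A|L_t$ be the number of EV drawing power in slot $t$. By (\ref{Balance}), the sum of $V_t$ over $\{t:q_t=q\}$ is the same for all schedules, and so is the sum over $\{t:q_t=q+1\}$. If $V_t$ varies by at most one on each of these sets, the schedule minimizes $\sum_t\phi(V_t)$ for every convex sequence $\phi$. This covers $\TC$ when $f$ is convex. It also covers Rosenthal's potential \cite{Ro}, given by $\phi(V)=\sum_{i=1}^Vf(i/|A|)$, whose minimizers are equilibria. It remains to construct such a schedule.

Split the fleet into groups indexed by $b\in B$, of sizes $I_b\in\{I_0,I_0+1\}$. Put $X(t)=\sum_{\tau\leq t}w_\tau$. In group $b$, let $\lfloor I_bX(\tau)\rfloor-\lfloor I_bX(\tau-1)\rfloor$ vehicles start at $\tau+b$. Only multiples $\tau$ of $d$ in $[0,T-N]$ occur.

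By (\ref{Tilings}), for each slot $t$ there is a unique $b$ with $t\bmod d\in A'+b$. Only this group draws power at $t$, and its vehicles starting at $\tau+b$ do so exactly when $t-N<\tau\leq t$. Thus
\[
V_t=\lfloor I_bX(t)\rfloor-\lfloor I_bX(t-N)\rfloor .
\]
By (\ref{Window}), this is $I_b/q_t$ rounded up or down. It lies between $\lfloor I_0/q_t\rfloor$ and $\lceil(I_0+1)/q_t\rceil=\lfloor I_0/q_t\rfloor+1$, as required.
\end{IEEEproof}
\medskip

A converse will be deduced from the nonatomic game.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The nonatomic charging game}
\label{sec:nonatomic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Game description}

A configuration is now a real vector $x\geq0$ on $\cS$ with $\sum_sx_s=T$. The mean of $L=h*x$ is then one, so that $P$ is the mean power drawn by the fleet. For a given $T$ this is only a choice of unit. When $T$ grows and $f$ is fixed, it means that the mean load stays fixed.

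Let $p$ be a \emph{price}, that is, a continuous and strictly increasing function on $[0,\infty)$. A configuration is an equilibrium for $p$ if every used start minimizes $\sum_jh_jp(L_{s+j})$ over $\cS$. We recall the standard potential argument \cite{BMW,BLH}. The equilibrium conditions are the optimality conditions for minimizing
\begin{equation}
\Psi_p(L)=\sum_t\int_1^{L_t}\big(p(v)-p(1)\big)\,dv
\end{equation}
over configurations. This function is strictly convex and $x\mapsto h*x$ is injective, so the equilibrium exists and is unique. Its load $L^p$ satisfies
\begin{equation}
\label{VI}
\langle p(L^p),L-L^p\rangle\geq0
\end{equation}
for every feasible load $L$. We write $L^{\id}$ for the price $p(v)=v$. Under Ass.~\ref{H1}--\ref{H2}, every feasible load satisfies
\begin{equation}
\label{TCPsi}
\TC(L)=Tf(1)+\Psi_{f'}(L).
\end{equation}
The optimal load is thus $L^{f'}$, and the \emph{efficiency} of \cite{BLH} is
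\begin{equation}
\Eff=\frac{\TC(L^f)}{\TC(L^{f'})}\geq1,
\end{equation}
with equality if and only if $L^f=L^{f'}$.

\subsection{Equilibrium analysis}

\begin{prop}\textit{(Cost-independent equilibrium)}
\label{PropSuff}
Let $h$ be tiling and $T\geq N$. The load $L_t=T/(Nq_t)$ is feasible. If the pitch divides $T$, it is the equilibrium load for every price.
\end{prop}
\medskip

\begin{IEEEproof}
The vector $\one_B*w$ is supported in $\cS$, and $(\one_A*\one_B*w)_t=1/q_t$ by (\ref{Tilings}) and (\ref{Window}). These numbers sum to $N$, which gives feasibility. If $d$ divides $T$, then all starts have the same cost by (\ref{Balance}).
\end{IEEEproof}
\medskip

For an arbitrary profile, the equilibrium on a long horizon is governed by the two ends of the window. Call a price \emph{regular} if it is of class $\mathcal C^2$ with $p'>0$ on $(0,\infty)$. The identity is regular, and so are $f$ and $f'$ under Ass.~\ref{H1}--\ref{H3}. For a regular price, consider the problem on the half-line
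\begin{equation}
\label{HalfLine}
\min\big\{\Psi_p(h*y):\ y\in[0,\infty)^{\NN}\big\},
\end{equation}
where the sum defining $\Psi_p$ runs over $t\in\NN$.

\medskip
\begin{prop}\textit{(Equilibrium on a long horizon)}
\label{PropLayer}
Let $p$ be regular. Problem (\ref{HalfLine}) has a unique solution $y$. Its load $\Lambda^p=h*y$ satisfies $\|\Lambda^p-\one\|<\infty$ and, for all $s\in\NN$,
\begin{equation}
\label{KKT}
\sum_jh_jp(\Lambda^p_{s+j})\geq p(1),\ \text{with equality if }y_s>0.
\end{equation}
Let $\check\Lambda^p$ be the corresponding load for $\check h$. Put $G_t=\Lambda^p_t$ for $0\leq t<T/2$ and $G_t=\check\Lambda^p_{T-1-t}$ for $T/2\leq t<T$. Then, as $T\to\infty$, $\|L^p-G\|\to0$, and for every regular price $\pi$,
\begin{equation}
\label{PsiLimit}
\Psi_\pi(L^p)\to\Psi_\pi(\Lambda^p)+\Psi_\pi(\check\Lambda^p)<\infty .
\end{equation}
\end{prop}
\medskip

Appendix~\ref{AppLayer} contains the proof. Say that $h$ \emph{fills the half-line} if $h*y=\one_\NN$ for some $y\geq0$ on $\NN$. Since $h_0>0$, the inequality in (\ref{KKT}) shows that
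\begin{equation}
\label{Flat}
\Lambda^p\leq\one\ \Longrightarrow\ \Lambda^p=\one,
\end{equation}
and in that case $h$ fills the half-line.

Many profiles fill the half-line. Put $H(z)=\sum_jh_jz^j$. If $h$ is nonincreasing, all coefficients of $(1-z)H(z)$ after the first are nonpositive, so its reciprocal has nonnegative coefficients, which provide $y$. Filling in both directions is far more restrictive.

\medskip
\begin{prop}\textit{(Filling in both directions)}
\label{PropFill}
The profiles $h$ and $\check h$ both fill the half-line if and only if $h$ is tiling.
\end{prop}
\medskip

\begin{IEEEproof}
If $h$ is tiling, then $\check h=h$ and $y=|A|\one_{B+N\NN}$ is suitable.

Conversely, let $h*y=\one_\NN$ with $y\geq0$. Then $y_s\leq1/h_0$, so $H(z)\sum_sy_sz^s=1/(1-z)$ for $|z|<1$, and $H$ has no zero in the open unit disk. The same holds for the reversed polynomial $\check H$. Hence all zeros of $H$ lie on the unit circle. As $H$ is real, $H$ and $\check H$ have the same zeros with the same multiplicities. Both equal one at $z=1$, so $\check h=h$.

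We can now use the argument of Krasner and Ranulac \cite{KR}. Put $a=h/h_0$ and $b=h_0y$, so that $a_0=b_0=1$. By symmetry of $a$, the equation $(a*b)_{C-1}=1$ reads $\sum_ja_jb_j=1$. Therefore $a_tb_t=0$ for all $t\geq1$. Moreover,
\[
0\leq a_t+b_t=1-\sum_{0<j<t}a_jb_{t-j},\qquad t\geq1 .
\]
By induction, all $a_t$ and $b_t$ belong to $\{0,1\}$. Their supports $A$ and $Y$ thus satisfy $A\oplus Y=\NN$.

De Bruijn's theorem \cite{dB}, \cite[Th.~3]{Na} states the following for such a pair of sets, each containing $0$ and at least one other element. There are integers $g_1,g_2,\ldots\geq2$ such that $A$ is the sum of some of the sets $g_1\cdots g_{i-1}[g_i]$, and $Y$ is the sum of the others. Since $A$ is finite, it involves finitely many indices $i$. Merging consecutive indices gives (\ref{DefA}).
\end{IEEEproof}

\subsection{When the efficiency equals one}

\begin{thm}\textit{(Classification of efficient profiles)}
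\label{ThmClass}
For every profile $h$ there is $T_0$ such that, for $T\geq T_0$, the following properties of the nonatomic game are equivalent.
\begin{itemize}
\item[(a)] $\Eff=1$ for the Joule losses $f(v)=(\ell+v)^2$, for at least one $\ell\geq0$.
\item[(b)] $\Eff=1$ for every $f$ satisfying Ass.~\ref{H1}--\ref{H2}.
\item[(c)] The equilibrium is the same for every $f$ satisfying Ass.~\ref{H1}.
\item[(d)] The profile is tiling and its pitch divides $T$.
\end{itemize}
In particular, if (a) holds on two consecutive horizons beyond $T_0$, then $h$ is a rectangle.
\end{thm}
\medskip

\begin{IEEEproof}
Prop.~\ref{PropSuff} shows that (d) implies (c). Property (c) gives $L^f=L^{f'}$, hence (b), and (b) contains (a).

Assume (a). As $f'$ is affine, $L^f=L^{f'}=L^{\id}$. Call this load $L$. Both $\sum_jh_jL_{s+j}$ and $\sum_jh_j(\ell+L_{s+j})^2$ are constant over used starts. Consequently,
\begin{equation}
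\label{Star}
\sum_jh_j\big(L^{\id}_{s+j}\big)^2\ \text{ is the same for all used starts } s.
\end{equation}
This condition does not involve $\ell$. It suffices to show that there are only finitely many $T$ for which (\ref{Star}) holds and (d) fails.

Suppose that (\ref{Star}) holds for infinitely many $T$. For those $T$, the quantity $\sum_jh_j(L_{s+j}-1)^2$ has a common value $\sigma^2$ over used starts. Multiplying by $x_s$ and summing gives
\[
T\sigma^2=\sum_tL_t(L_t-1)^2=O(1),
\]
because $\|L-\one\|$ is bounded by Prop.~\ref{PropLayer}. A slot with positive load has the form $s+j$ with $s$ used and $h_j>0$. Thus $L_t\leq1+O(T^{-1/2})$ for all $t$. By Prop.~\ref{PropLayer}, $\Lambda^{\id}\leq\one$ and $\check\Lambda^{\id}\leq\one$. By (\ref{Flat}) and Prop.~\ref{PropFill}, $h$ is tiling.

For a tiling profile, Appendix~\ref{AppPitch} shows that (\ref{Star}) fails for all large $T$ not divisible by the pitch. This completes the equivalence. Finally, a pitch dividing two consecutive integers equals one.
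\end{IEEEproof}
\medskip

\begin{prop}\textit{(Converse for finite fleets)}
\label{PropAtomicConv}
Fix $T\geq T_0$ such that (d) fails, and let $f(v)=v^2$. There is $\varepsilon>0$ such that, for all large $I$, every pure Nash equilibrium of the atomic game costs the grid at least $1+\varepsilon$ times as much as an optimal schedule.
\end{prop}
\medskip

\begin{IEEEproof}
By homogeneity of $f$, each EV may be given the mass $T/I$. A deviation then changes the loads by a quantity tending to zero with $1/I$. Every limit point of atomic equilibria is therefore the nonatomic equilibrium. The optimal costs converge as well, by rounding. Along any sequence of equilibria with $I\to\infty$, the cost ratio thus tends to $\Eff$, which exceeds one by Theorem~\ref{ThmClass}.
\end{IEEEproof}

\subsection{The size of the loss}

\begin{thm}\textit{(Dichotomy for the efficiency)}
\label{ThmRate}
Fix a profile $h$ and a cost $f$ satisfying Ass.~\ref{H1}--\ref{H3}, and let $T\to\infty$ in the nonatomic game.
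\begin{itemize}
\item[(i)] If $h$ is not tiling, then $\Eff=1+\gamma/T+o(1/T)$ for some $\gamma>0$.
\item[(ii)] If $h$ is tiling, then $\Eff=1+O(T^{-4})$.
\end{itemize}
\end{thm}
\medskip

\begin{IEEEproof}
(i) Put $\Delta(h)=\Psi_{f'}(\Lambda^f)-\Psi_{f'}(\Lambda^{f'})\geq0$. By (\ref{TCPsi}) and (\ref{PsiLimit}), the expansion holds with
\begin{equation}
\label{Gamma}
\gamma=\frac{\Delta(h)+\Delta(\check h)}{f(1)} .
\end{equation}
Suppose that $\Delta(h)=0$. By uniqueness in (\ref{HalfLine}), the prices $f$ and $f'$ have the same solution $y$, with load $\Lambda$. The function $\varphi=f'\circ f^{-1}$ has derivative $(f''/f')\circ f^{-1}$, so it is strictly convex or strictly concave. If $y_s>0$, then (\ref{KKT}) gives
\[
\sum_jh_jf(\Lambda_{s+j})=f(1),\quad
\sum_jh_j\varphi\big(f(\Lambda_{s+j})\big)=\varphi\big(f(1)\big).
\]
This is equality in Jensen's inequality, so $\Lambda_{s+j}=1$ whenever $h_j>0$. Hence $\Lambda$ takes its values in $\{0,1\}$, and $h$ fills the half-line by (\ref{Flat}). The same applies to $\check h$. By Prop.~\ref{PropFill}, $\gamma=0$ is possible only if $h$ is tiling.

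(ii) Lemma~\ref{LemLin} in Appendix~\ref{AppLin} gives $\max_t|L^{\id}_t-1|=O(1/T)$. Let $p$ be $f$ or $f'$. Then $\Psi_p(L^p)\leq\Psi_p(L^{\id})=O(1/T)$, so for large $T$ all entries of both loads lie in $[1/2,2]$. There $p'\geq\alpha$ for some $\alpha>0$.

Put $\eta=L^{\id}-L^p$, which has sum zero. By (\ref{VI}), $\langle p(L^p),\eta\rangle\geq0$ and $\langle L^{\id},\eta\rangle\leq0$. Therefore
\begin{align*}
\alpha\|\eta\|^2&\leq\langle p(L^{\id})-p(L^p),\eta\rangle\\
&\leq\langle p(L^{\id})-p(1)\one-p'(1)(L^{\id}-\one),\eta\rangle .
\end{align*}
The first vector in the last product has entries $O(T^{-2})$. Hence $\|\eta\|=O(T^{-3/2})$, and $\max_t|L^p_t-1|=O(1/T)$.

Now put $\zeta=L^f-L^{f'}$ and $\beta=f''(1)/f'(1)>0$. We have $\|\zeta\|=O(T^{-3/2})$, $\langle\one,\zeta\rangle=0$, and $\langle f(L^f),\zeta\rangle\leq0$ by (\ref{VI}). With $g(v)=f'(v)-f'(1)-\beta(f(v)-f(1))$, convexity gives
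\[
\TC(L^f)-\TC(L^{f'})\leq\langle f'(L^f),\zeta\rangle\leq\langle g(L^f),\zeta\rangle .
\]
Since $g(1)=g'(1)=0$, we have $\|g(L^f)\|=O(T^{-3/2})$. The difference of costs is thus $O(T^{-3})$, while $\TC(L^{f'})\geq Tf(1)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\emph{Tapered charging.} A nonincreasing profile which is not constant is not tiling, so it falls under Theorem~\ref{ThmRate}(i). Such a profile fills the half-line, whence $\Lambda^f=\Lambda^{f'}=\one$ and $\Delta(h)=0$. By (\ref{Gamma}), the whole leading term of the loss arises at the departure end of the window.

\medskip
\emph{The exponent $4$ is attained.} Take $h=(\frac12,0,\frac12)$, $f(v)=v^2$ and $T=4q+1$. The even and the odd slots form two games with a rectangle of length two, of horizons $2q+1$ and $2q$. If they receive the masses $a$ and $b$, Prop.~\ref{PropSuff} gives the loads within each of them, both at equilibrium and at the optimum. Put
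\[
\theta=\frac q{q+1},\qquad \sigma=\frac{1+\theta}2,\qquad \tau=\sqrt{\frac{1+\theta^2}2}.
\]
The grid cost is $(\sigma a^2+b^2)/(2q)$, and the two individual costs are $\tau^2a^2/(4q^2)$ and $b^2/(4q^2)$. Hence $b/a=\sigma$ at the optimum and $b/a=\tau$ at equilibrium. Since $\tau^2-\sigma^2=(1-\theta)^2/4$,
\[
\Eff-1=\frac{(\tau-\sigma)^2}{\sigma(1+\tau)^2}\sim\frac1{256q^4}\sim T^{-4}.
\]

\medskip
\emph{Counter-example for short horizons.} Take $h=(\frac14,\frac12,\frac14)$ and $T=5$. Splitting the fleet equally between the starts $0$ and $2$ gives a load proportional to $(1,2,2,2,1)$. This is an equilibrium for every price. The threshold $T_0$ therefore cannot be removed from Theorem~\ref{ThmClass}.

\medskip
\emph{Counter-example for exponential costs.} If $f(v)=\exp(\beta v)$ with $\beta>0$, then $f'=\beta f$, and $\Eff=1$ for every profile. Thus Joule losses cannot be replaced by an arbitrary convex cost in property (a), and the monotonicity condition in Ass.~\ref{H3} cannot simply be dropped.

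\medskip
\emph{No bound holds uniformly over profiles.} Let $f(v)=v^2$, so that normalizations are immaterial, and fix the number $S=T-C+1\geq2$ of starts. The supremum of $\Eff$ over all profiles lies between $S/2$ and $S$.

The upper bound follows from $\|h\|^2/S\leq\|h*x\|^2\leq\|h\|^2$, valid for probability vectors $x$. For the lower bound, take a rectangle of height one and length $S$, followed by $R$ one-slot pulses of height $R^{-2/5}$, with $S$ idle slots before each pulse. Then
\[
\sum_tL_t^k=\sum_t(\one_{[S]}*x)_t^k+R^{1-2k/5}\sum_sx_s^k .
\]
The equilibrium minimizes this for $k=3$, where the second term vanishes as $R\to\infty$. By Prop.~\ref{PropSuff} and (\ref{Defw}), it tends to the equal split between the first and last starts. For $k=2$ the second term dominates, so $\Eff\to(1/2)/(1/S)=S/2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

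For identical EV and a constant exogenous load, the optimality found in \cite{BLH} characterizes the rectangle: no other profile is efficient for Joule losses on all long horizons. The other tiling profiles are efficient along one arithmetic progression of horizons and lose $O(T^{-4})$ elsewhere. All remaining profiles lose a fraction of order $1/T$, which arises at the ends of the window.

The proof does not give an explicit value for $T_0$, and we do not know whether $T_0$ can be bounded in terms of the duration $C$ alone. Fleets mixing several profiles are also left open.

\appendices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{PropLayer}}
\label{AppLayer}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{IEEEproof}
Let $\psi(v)$ be the summand of $\Psi_p$. It is nonnegative and tends to infinity with $v$. On each bounded subset of $[0,\infty)$, it lies between two positive multiples of $(v-1)^2$, and $|\psi'(v)|\leq K|v-1|$. Two facts follow, uniformly in the number of slots: a bound on $\Psi_p(L)$ gives a bound on $\|L-\one\|$, and $\Psi_p$ is Lipschitz on sets where $\|L-\one\|$ is bounded. The same holds for $\pi$.

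The value of (\ref{HalfLine}) is finite, as $y=\one_\NN$ shows. A minimizing sequence is uniformly bounded, because $h_0y_s\leq(h*y)_s$. A pointwise limit of a subsequence is a solution, by Fatou's lemma. Uniqueness follows from strict convexity, and (\ref{KKT}) from varying one coordinate.

Let $y$ and $\check y$ be the solutions for $h$ and $\check h$. Both are bounded. Define on $\cS$
\[
z_s=(1-s/T)\,y_s+(s/T)\,\check y_{T-C-s}.
\]
Uniformly for $t\in[T]$,
\[
(h*z)_t=(1-t/T)\Lambda^p_t+(t/T)\check\Lambda^p_{T-1-t}+O(1/T).
\]
Indeed, the weights vary by $O(1/T)$ over $C$ slots, and the terms lost by restricting to $\cS$ have weights $O(1/T)$. Since $\Lambda^p-\one$ and $\check\Lambda^p-\one$ are square summable, we obtain $\|h*z-G\|\to0$ and $\sum_sz_s=T+o(\sqrt T)$. Rescaling $z$ to mass $T$ thus changes its load by $o(1)$ in norm. As $L^p$ minimizes $\Psi_p$,
\begin{equation}
\label{Limsup}
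\limsup_{T\to\infty}\Psi_p(L^p)\leq\Psi_p(\Lambda^p)+\Psi_p(\check\Lambda^p).
\end{equation}

In particular, the equilibrium configurations $x$ are uniformly bounded. From any sequence of horizons, extract a subsequence along which $x_s$ and $x_{T-C-s}$ converge for each $s$. The two limits are feasible for the two half-line problems. By Fatou's lemma and (\ref{Limsup}), they are the solutions. Hence $L^p_t\to\Lambda^p_t$ and $L^p_{T-1-t}\to\check\Lambda^p_t$ for each fixed $t$.

Subtracting the first and last $R$ terms from (\ref{Limsup}) now gives
\[
\limsup_{T\to\infty}\sum_{t=R}^{T-1-R}\psi(L^p_t)\leq\sum_{t\geq R}\big(\psi(\Lambda^p_t)+\psi(\check\Lambda^p_t)\big).
\]
The right-hand side tends to zero as $R\to\infty$. Together with the pointwise convergence, this proves $\|L^p-G\|\to0$. The Lipschitz property of $\Psi_\pi$ then gives (\ref{PsiLimit}).
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
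\section{Tiling profiles under a linear price}
\label{AppLin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this appendix and the next, $h$ is tiling, $T$ is large, and the notation is that of Sec.~\ref{sec:tiling}. We compare the equilibrium for the linear price with a relaxation which allows negative amounts of EV.

Let $Mx=\one_A*x$ for $x\in\mathbb R^{\cS}$, so that $(M^\top v)_s=\sum_{a\in A}v_{s+a}$. Let $W=My$ be the Euclidean projection of $\one$ on the cone $\{Mx:x\geq0\}$. Let $W^0=My^0$ be its projection on the range of $M$. Put
\[
u=W-\one,\qquad u^0=W^0-\one,\qquad \xi=W-W^0 .
\]
The optimality conditions are $M^\top u^0=0$ and
\begin{equation}
\label{Slack}
c:=M^\top u=M^\top\xi\geq0,\qquad c_sy_s=0\ \text{ for all } s.
\end{equation}
Thus $y$, rescaled to mass $T$, is the equilibrium for the linear price, and $W$ is a positive multiple of $L^{\id}$. Since $A$ is symmetric, $y$ and $y^0$ are invariant under $s\mapsto T-C-s$.

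Let $Z$ be the space of $N$-periodic sequences $v$ on $\mathbb Z$ such that $\sum_{a\in A}v_{s+a}=0$ for all $s$. It does not depend on $T$. By (\ref{Tilings}), its elements have sum zero over a period. Finally, put
\[
\nu=\max\Big(0,\ \max_{s\in[N]}(-y^0_s)\Big).
\]

\begin{lem}
\label{LemLin}
For large $T$, the following hold.
\begin{itemize}
\item[(i)] $u^0$ extends to an element of $Z$, and $\max_t|u^0_t|=O(1/T)$.
\item[(ii)] For fixed $r$ and $s\in[N]$, $y^0_s$ is a rational function of $q$.
\item[(iii)] $\nu/K\leq\|\xi\|\leq K\nu$ and $\nu=O(1/T)$. In particular, $\max_t|L^{\id}_t-1|=O(1/T)$.
\item[(iv)] $y$ is positive on $kN+B$ for $0\leq k\leq3q/4$, and on $r+kN+B$ for $q/4\leq k<q$.
\end{itemize}
\end{lem}
\medskip

\begin{IEEEproof}
(i) Let $M^\top v=0$. Summing over the starts in $t+B$ shows that $v$ has sum zero on any $N$ consecutive slots, so $v$ is $N$-periodic. Hence $\ker M^\top$ consists of the restrictions of the elements of $Z$. By Prop.~\ref{PropSuff}, the vector $(q/q_t)_t$ is in the range of $M$. Thus $\|u^0\|^2\leq T/(q+1)^2=O(1/T)$, and periodicity gives the uniform bound.

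(ii) The vector $u^0$ is the projection of $-\one$ on $\ker M^\top$. It therefore minimizes $\sum_{t\in[N]}q_t(1+v_t)^2$ over $v\in Z$. For fixed $r$, Cramer's rule shows that its entries are rational in $q$. Next, $\one_B*Mx=\one_{[N]}*x$ for every $x$. Taking differences, with all vectors extended by zero, gives
\begin{equation}
\label{Diff}
x_s-x_{s-N}=\sum_{b\in B}\big((Mx)_{s-b}-(Mx)_{s-b-1}\big).
\end{equation}
For $x=y^0$ and $s\in[N]$, this proves (ii). By (i), it also gives
\begin{equation}
\label{Start}
y^0_s=\one_B(s)+O(1/T),\qquad s\in[N].
\end{equation}

(iii) By (\ref{Start}), $\nu=O(1/T)$. For $x=y^0$, the right-hand side of (\ref{Diff}) is $N$-periodic on $N\leq s<T$. So $y^0$ is affine along each residue class modulo $N$ in $\cS$. The first element of a class lies in $[N]$, and the last is the mirror image of an element of $[N]$. Hence $y^0\geq-\nu$ on $\cS$.

The vector $\tilde y=(y^0+\nu\one_\cS)/(1+\nu|A|)$ is therefore nonnegative, and
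\[
\|M\tilde y-W^0\|\leq\nu\,\big\|M\one_\cS-|A|W^0\big\|\leq K\nu .
\]
Here we used (i) and the fact that $M\one_\cS$ equals $|A|$ outside at most $2C$ slots. By Pythagoras' theorem, $W$ is the point of the cone closest to $W^0$. Thus $\|\xi\|\leq K\nu$.

In the other direction, sum (\ref{Diff}) along a residue class with $x=y-y^0$. This gives
\begin{equation}
\label{Compare}
|y_s-y^0_s|\leq2\sum_{t\leq s}|\xi_t|\leq2\sqrt{s+1}\,\|\xi\| .
\end{equation}
As $y\geq0$, we get $\nu\leq2\sqrt N\|\xi\|$. Finally, $W=\one+u^0+\xi$ has entries $1+O(1/T)$, and so has $L^{\id}=TW/\sum_tW_t$.

(iv) Let $s\in\cS\cap(B+N\NN)$. By affine interpolation, (\ref{Start}) and the bound $y^0\geq-\nu$, we have $y^0_s\geq1-s/T-O(1/T)$. By (\ref{Compare}) and (iii), $y_s\geq1-s/T-O(T^{-1/2})$. This proves the first claim. The second follows by symmetry, since the mirror image of $kN+B$ is $r+(q-1-k)N+B$.
\end{IEEEproof}

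%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof that the pitch divides the horizon}
\label{AppPitch}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{IEEEproof}
Suppose that (\ref{Star}) holds for infinitely many $T$ not divisible by $d$. In particular $d>1$, so $e<d$. Pass to a subsequence on which $r$ is fixed, and write
\[
r=jd+\rho_0,\qquad j\in[n],\quad 0<\rho_0<d .
\]
All estimates below are along this subsequence. We first show that (\ref{Star}) forces $W$ to be very close to $W^0$, and then that $W^0$ violates (\ref{Star}) by a larger amount.

By (\ref{Slack}) and (\ref{Star}), on every used translate $s+A$ the sum of $u$ is zero and the sum of $W^2$ has one fixed value. Consider the blocks $J_k=kN+[N]$ for $k\leq3q/4$, and $J'_k=r+kN+[N]$ for $q/4\leq k<q$. By Lemma~\ref{LemLin}(iv), each of them is tiled by $|B|$ used translates. On each of them, the sums of $u$, $u^0$ and $\xi$ therefore vanish, and the sum of $W^2$ has a common value $\Sigma$.

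\medskip
\emph{Step 1: a local bound for $\|\xi\|$.} We claim that, for $q/4\leq k\leq3q/4$,
\begin{equation}
\label{Local}
\|\xi\|^2\leq K\delta_k,\qquad \delta_k:=\sum_{s=kN}^{(k+2)N-1}c_s .
\end{equation}
Let $v$ be the $N$-periodic sequence which agrees with $\xi$ on $J_k$. Then $W^0+v$ is periodic and agrees with $W$ on $J_k$. The sets $J_0,\dots,J_{k-1}$, $kN+[r]$, $J'_k,\dots,J'_{q-1}$ partition $[T]$. Hence, with norms taken over $[T]$,
\[
\|W\|^2=q\Sigma+\sum_{t\in kN+[r]}W_t^2=\|W^0+v\|^2 .
\]
By (\ref{Slack}), $\langle W,\xi\rangle=\langle y,c\rangle=0$. It follows that
\begin{equation}
\label{Energy}
\|\xi\|^2=\|W^0\|^2-\|W\|^2\leq-2\langle W^0,v\rangle .
\end{equation}

Let $Z_0\supset Z$ be the space of $N$-periodic sequences with sum zero over a period. It contains $v$. On $Z_0$, the linear form
\[
z\mapsto\langle W^0,z\rangle=\sum_{t\in[r]}z_t+\langle u^0,z\rangle
\]
is bounded by $K\max_t|z_t|$, by Lemma~\ref{LemLin}(i). It vanishes on $Z$, because $W^0$ is in the range of $M$. Since norms on the fixed finite-dimensional space $Z_0/Z$ are equivalent,
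\begin{equation}
\label{Quotient}
|\langle W^0,v\rangle|\leq K\max_{s\in J_k}\Big|\sum_{a\in A}v_{s+a}\Big| .
\end{equation}
For $t\in J_k$, (\ref{Tilings}) gives
\[
\xi_{t+N}-\xi_t=\sum_{b\in B}c_{t+1+b}-\sum_{b\in B}c_{t+b},
\]
and both sums lie in $[0,\delta_k]$. Thus $|v_t-\xi_t|\leq\delta_k$ for $kN\leq t<(k+2)N$. For $s\in J_k$, the sum in (\ref{Quotient}) is then at most $c_s+|A|\delta_k$ in absolute value. With (\ref{Energy}), this proves (\ref{Local}).

\medskip
\emph{Step 2: $\|\xi\|=O(T^{-2})$.} Put $\omega_k=\sum_{t\in J_k}|\xi_t|$, so that $\sum_k\omega_k^2\leq N\|\xi\|^2$. There are integers $k_1\in[q/4,q/3]$ and $k_2\in[2q/3,3q/4]$ with
\begin{equation}
\label{Good}
\omega_{k_1}+\omega_{k_2}\leq K\|\xi\|/\sqrt T .
\end{equation}
Since $\xi$ has sum zero on each block,
\[
\sum_{s=k_1N}^{k_2N-1}c_s=\sum_{a\in A}\ \sum_{t=k_1N+a}^{k_2N+a-1}\xi_t\leq|A|(\omega_{k_1}+\omega_{k_2}).
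\]
Summing (\ref{Local}) over $k_1\leq k\leq k_2-2$ gives $T\|\xi\|^2\leq K\|\xi\|/\sqrt T$. Hence $\|\xi\|$ and $\nu$ are $O(T^{-3/2})$.

By Lemma~\ref{LemLin}(ii), each $y^0_s$ with $s\in[N]$ either vanishes identically or is equivalent to $\alpha q^i$, with $\alpha\neq0$ and $i$ an integer. If $\alpha<0$, the bound on $\nu$ forces $i\leq-3/2$, that is, $i\leq-2$. So $\nu=O(T^{-2})$. Lemma~\ref{LemLin}(iii) and (\ref{Good}) now give
\begin{equation}
\label{Small}
\|\xi\|=O(T^{-2}),\qquad \omega_{k_1}=O(T^{-5/2}).
\end{equation}

\medskip
\emph{Step 3: two sets with unequal sums of squares.} Let $E=[e]+d[n]$ and $E'=E+d-e$, and put
\[
D=\sum_{t\in E}(W^0_t)^2-\sum_{t\in E'}(W^0_t)^2 .
\]
By (\ref{Tilings}), the subsets $k_1N+E$ and $k_1N+E'$ of $J_{k_1}$ are each tiled by $|B'|$ used translates. The sums of $u^2$ over them are therefore equal. On $J_{k_1}$ we have $u_t^2=(u^0_t)^2+O(T^{-7/2})$, by (\ref{Small}) and Lemma~\ref{LemLin}(i). As $u^0$ is periodic and has sum zero over $E$ and over $E'$, we obtain
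\begin{equation}
\label{DSmall}
D=O(T^{-7/2}).
\end{equation}

We now compute $D$ directly. Extend $W^0$ periodically and set
\[
\mu_\rho=\frac1n\sum_{i\in[n]}W^0_{\rho+id}=1+O(1/T).
\]
Since $u^0$ has sum zero over every translate of $E$, any $e$ consecutive values of $\mu$ add up to $e$. Hence $\mu$ is $e$-periodic.

The number $q_tW^0_t$ is the sum of $My^0$ over the slots congruent to $t$ modulo $N$. As $A$ is invariant modulo $N$ under adding $d$, this number depends only on $t$ modulo $d$. Fix $\rho\in[d]$. Among the $n$ integers $\rho+id$ with $i\in[n]$, exactly $j_\rho$ are smaller than $r$, where $j_\rho=j+1$ if $\rho<\rho_0$ and $j_\rho=j$ otherwise. The corresponding values of $W^0$ are thus proportional to $q$, repeated $j_\rho$ times, and $q+1$, repeated $n-j_\rho$ times. Computing their variance gives
\[
\sum_{i\in[n]}(W^0_{\rho+id})^2=n\mu_\rho^2\big(1+\kappa(j_\rho)\big),
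\]
where
\[
\kappa(k)=\frac{k(n-k)}{(nq+n-k)^2}.
\]
Since $\mu_{\rho+d-e}=\mu_\rho$, it follows that
\[
D=n\big(\kappa(j+1)-\kappa(j)\big)\sum_{\substack{\rho\in[e]\\ \rho<\rho_0\leq\rho+d-e}}\mu_\rho^2 .
\]
The last sum is not empty, as it contains $\rho=\min(\rho_0,e)-1$.

If $n\neq2j+1$, the numerators of $\kappa(j)$ and $\kappa(j+1)$ differ, and $|D|$ is of exact order $T^{-2}$. If $n=2j+1$, then $j\geq1$ and both numerators equal $j(j+1)>0$. The denominators are consecutive squares, so $|D|$ is of exact order $T^{-3}$. Both cases contradict (\ref{DSmall}).
\end{IEEEproof}

\end{document}
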